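\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ihat}{{\hat{\imath}}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\rs}{r_{\mathrm{sim}}}

\title{Counting Neighbors: A Pointwise Near-Optimal\\ Correction for the Winner's Curse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the best of $m$ noisy estimates is reported, its confidence interval has to account for the selection. The zoom correction of Zrnic and Fithian does so from a tail bound alone. We introduce the \emph{neighbor correction}, which tests a value for the winner's mean by correcting only for the estimates near that value. For arbitrarily dependent sub-Gaussian errors, among others, it keeps the coverage guarantee of the zoom interval, is always contained in that interval, and can be shorter by a factor of order $\sqrt{\log m}$. It is also nearly the shortest possible at every data vector. Under a normal tail bound, it lies inside every permutation-invariant interval whose error level is smaller by a factor of order $\sqrt{\log m\log\log m}$, and no valid interval has this property with a factor of smaller order. In the block-signal model its length is bounded once the signal strength exceeds $\sqrt2$, compared with $\sqrt{17}$ for the zoom correction. Under unknown dependence $\sqrt2$ cannot be improved, even if the marginals are known to be exactly normal.
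\end{abstract}

\section{Introduction}

Leaderboards, subgroup analyses and multi-arm experiments usually end with one number: the score of whichever candidate came first. That score contains the luck that helped the candidate win. Correcting for it is hardest when the scores depend on each other in ways that the analyst cannot describe, as when many models are evaluated on one test set and only their accuracies are published.

The zoom correction of Zrnic and Fithian \cite{zoom} covers this situation. It needs only a tail bound, and it discounts candidates that trail the winner by a wide margin. The margin, however, must be very wide. Under a union bound, its lower endpoint improves on Bonferroni only when some candidate is more than four Bonferroni radii behind. Shi and Barber \cite{sb} recently obtained adaptation at much smaller gaps by assuming that the errors are jointly Gaussian. This leaves open how much adaptation a tail bound alone permits.

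We answer this question with the \emph{neighbor correction}. It refines the zoom interval for every data set, and with balanced log-concave tail bounds it does so at no cost in coverage (Theorem~\ref{thm:main}). It is also contained in every permutation-invariant competitor of a somewhat smaller error level (Theorem~\ref{thm:pointwise}). This comparison holds at each data vector, with no averaging and no worst case over the means. For normal tails we determine the unavoidable loss in level up to a constant, and the neighbor correction attains it (Theorem~\ref{thm:price}). We also locate the exact signal strength at which adaptation becomes possible (Theorem~\ref{thm:block}).

The method rests on one observation. The winner's mean can plausibly equal a value $t$ far below its score only if many candidates have means near $t$ and one of them was lucky. Whatever the dependence, most of those candidates are then likely to be observed near $t$, where we can count them. The same reasoning applies to candidates of any rank, so the method extends to the top $k$ and to near-winners.

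\subsection{Problem setup}

We observe $X=\theta+\xi\in\R^m$, where $\theta=\E[X]$, and want an interval for $\theta_\ihat$, where $\ihat$ is the smallest maximizer of $X_i$. Fix a maximizer $i^*$ of $\theta_i$. Write $\theta^*=\theta_{i^*}$, $\Delta_j=\theta^*-\theta_j$ and $\hD_j=X_\ihat-X_j$. Operations on vectors, including the maximum $\vee$, act coordinatewise.

Following \cite{zoom}, we are given a continuous, coordinatewise nonincreasing function $\bS$, with $\bS(r,\dots,r)\to0$ as $r\to\infty$, such that\footnote{The event in \cite{zoom} has a strict inequality. By continuity the two versions agree when $v>0$. Ours adds only the normalization that $\bS(v)\ge1$ when some $v_j=0$, which is automatic if no error has an atom at zero.}
\begin{equation}\label{eq:tail}
P(\exists j:\ |\xi_j|\ge v_j)\le \bS(v)\qquad\text{for all }v\in\R_+^m.
\end{equation}
For $K\subseteq[m]$, put
\[
S_K(r)=\inf\{\bS(v): v_j=r\text{ for all }j\in K\},\qquad S(r)=\max_j S_{\{j\}}(r),\qquad S(\infty)=0.
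\]
Then $S_K(r)$ bounds $P(\exists j\in K:|\xi_j|\ge r)$. It is nondecreasing in $K$ and nonincreasing in $r$. Three special cases will recur.
\begin{itemize}
\item \emph{Union bound:} $\bS(v)=\sum_jS(v_j)$, with $S$ positive and strictly decreasing. Here $S_K=|K|S$, and the dependence is arbitrary.
\item \emph{Balanced case:} a union bound with log-concave $S$, where $P(\xi_j\ge r)$ and $P(\xi_j\le -r)$ are each at most $S(r)/2$ for $r>0$. This includes normal marginals and the usual sub-Gaussian bound $S(r)=2e^{-r^2/(2\sigma^2)}$.
\item \emph{Normal tail bound:} a union bound with $S(r)=2(1-\Phi(r))$. In this case we take the target error level $\alpha$ to be at most $0.1$.
\end{itemize}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\subsection{The zoom correction}

Fix $\alpha\in(0,1)$ and let $r_\alpha(\theta)=\min\{r\ge0:\bS(r\vee\Delta/2)\le\alpha\}$. The fully simultaneous radius is $\rs=r_\alpha(0)$. Define $\theta^t_\ihat=t$ and $\theta^t_j=\min\{\frac23X_j+\frac13t,\,t\}$ for $j\ne\ihat$. The main theorem of \cite{zoom} states that
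\[
\hI^\alpha_{\mathrm{zoom}}=\operatorname{conv}\{t:\ |X_\ihat-t|\le r_\alpha(\theta^t)\}\ \subseteq\ [X_\ihat\pm\rs]
\]
covers $\theta_\ihat$ with probability at least $1-\alpha$. This is the result we improve.

\subsection{Related work}

\paragraph{Solutions based on tail bounds.} The closest works are \cite{zoom} and its predecessor, locally simultaneous inference \cite{lsi}. Both control the error of every candidate, and this is the source of the margin of four radii. We control only the bulk of each group of similar candidates. Painsky \cite{painsky} studies the identity of the best candidate using bounded individual-level observations.

\paragraph{Solutions based on a joint model.} Conditional and hybrid inference \cite{lee,akm} and the two-step method of \cite{ps} rely on exact or asymptotic joint normality. The fixed-width intervals of \cite{bhs,fcw} assume independence; they already exploit the fact that the upper endpoint needs little correction. The Cumulative-Gap interval \cite{sb} allows any jointly Gaussian errors with known variance bounds. It never exceeds the simultaneous interval and adapts to the number of plausible winners. It pays for this with error probability that a two-sided interval leaves unused, a principle that also underlies our Theorem~\ref{thm:main}(c). Section~\ref{sec:block} shows that its adaptivity cannot be achieved from normal marginals alone.

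\paragraph{Multiple testing under arbitrary dependence.} Counting large p-values to estimate a multiplicity goes back to \cite{ss}, and a related count appears in Hommel's procedure \cite{hommel}. Markov's inequality has been used to handle such counts under arbitrary dependence \cite{ruger,br}. Our Lemma~\ref{lem:envelope} adapts the random permutation argument by which Vovk, Wang and Wang \cite[Theorem 3.1]{vww} show that the Simes function lies below all symmetric p-merging functions.

\section{Neighbor test}\label{sec:test}

We first consider a fixed group of candidates. Up to a constant factor, it is enough to correct for those members of the group whose errors turn out to be small.

\begin{lemma}[Small errors reveal the multiplicity]\label{lem:copy}
Fix a nonempty $B\subseteq[m]$ and $c>0$. Let $M=\max_{j\in B}|\xi_j|$ and $G=\{j\in B:|\xi_j|<c\}$. Then
\[
P\big(S_G(M)\le S(c)\big)\le4S(c).
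\]
\end{lemma}

We apply the lemma to layers of candidates with similar means. A \emph{schedule} consists of a layer width $h>0$ and thresholds $0<c_1\le c_2\le\dots\le\infty$, with $c_1$ finite. Its \emph{cost} is
\[
\nu=S(c_1)+4\sum_{\ell\ge1}S(c_\ell).
\]
For $t<X_\ihat+c_1$, define the threshold at $t$ and the \emph{neighbors} of $t$ by
\[
c(t)=c_{\lceil (X_\ihat+c_1-t)/h\rceil},\qquad K_i(t,w)=\{i\}\cup\{j:|X_j-t|<w\}.
\]
The values accepted for candidate $i$ are
\begin{equation}\label{eq:N}
N_i=\Big\{t<X_\ihat+c_1:\ c(t)=\infty\ \text{ or }\ S_{K_i(t,\,c(t)+h)}\big(|X_i-t|\big)>S(c(t))\Big\}.
\end{equation}
Under a union bound, this is a Bonferroni test of $\theta_i=t$ at level $S(c(t))$, with the number of neighbors of $t$ in place of $m$.

\begin{prop}[Neighbor test]\label{prop:test}
Under \eqref{eq:tail}, $P(\theta_i\in N_i\text{ for all }i\in[m])\ge1-\nu$.
\end{prop}

We may use finitely many schedules at once. Then $N_i$ denotes the intersection of their sets and $\nu$ their total cost, and the proposition still holds. We always take $\nu<1$. Using no schedule gives $N_i=\R$ and $\nu=0$.

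\section{Confidence interval for the winner}\label{sec:interval}

The neighbor test adapts at small gaps, but the zoom correction has better constants when the winner is completely isolated or all candidates are tied. We therefore combine them, after first tightening the latter. Let
\[
Z^\alpha=\Big\{t:\ \bS\Big(r\vee\frac{t-X-r}{2}\Big)>\alpha\ \text{ for some }r\ge|X_\ihat-t|\Big\}.
\]
This set comes from the construction of \cite{zoom} with the tolerances $r\vee\Delta/2$ enlarged to $r\vee(\Delta-r)$. Under a union bound, its lower radius is the supremum of the $r$ with $\sum_jS(r\vee(\hD_j/2-r))>\alpha$. The corresponding zoom formula has $(\hD_j-r)/3$ in place of $\hD_j/2-r$.

The \emph{neighbor correction} and its lower radius are
\[
\hI=\operatorname{conv}(Z^\alpha\cap N_\ihat),\qquad R=X_\ihat-\inf\hI .
\]
The interval always contains $X_\ihat$, and its upper radius is at most $c_1$ for each schedule in use.

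\begin{theorem}[Neighbor correction]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] For every $X$, $\hI\subseteq\hI^\alpha_{\mathrm{zoom}}$.
\item[(b)] Under \eqref{eq:tail}, $P(\theta_\ihat\in\hI)\ge1-\alpha-\nu$.
\item[(c)] In the balanced case, $P(\theta_\ihat\in\hI)\ge1-\alpha$ whenever $\nu\le\alpha/4$.
\end{itemize}
\end{theorem}

With $\nu=0$, parts (a) and (b) already imply the theorem of \cite{zoom}. Part (c) says that the neighbor test can be added for free. The reason is that whenever the multiplicity is substantial, $Z^\alpha$ leaves a quarter of its error budget unused.

\paragraph{Choosing the schedule.} A \emph{flat} schedule has $c_\ell=c$ for $\ell\le L=\lceil(\rs+c)/h\rceil$ and $c_\ell=\infty$ afterwards. It costs $(4L+1)S(c)$. For example, take normal marginals, $m=10^4$ and $\alpha=0.1$, so that $\rs\approx4.42$. The flat schedule with $c=3$ and $h=3.75$ costs $9S(3)<\alpha/4$. If every other candidate trails the winner by between $11.2$ and $17.6$, the lower radius is $4.42$ for the zoom correction and at most $3$ for $\hI$.

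For the normal tail bound, the \emph{default} interval uses two schedules, each of cost at most $\alpha/8$:
\begin{itemize}
\item the \emph{graded} schedule, with $h=1$ and $S(c_\ell)=\alpha/(36\ell(\ell+1))$;
\item the flat schedule with $h=1/c$, where $c\ge1$ is the largest solution of
\begin{equation}\label{eq:flat}
\big(4c(\rs+c)+5\big)S(c)=\alpha/8.
\end{equation}
\end{itemize}

Some condition like balance is needed in part (c). Without it, any method that dominates Bonferroni must remain wide at moderate gaps.

\begin{prop}\label{prop:balance}
Take the normal tail bound and $m\ge2$. Suppose that $C(X)\subseteq[X_\ihat\pm\rs]$ always, and that $C(X)$ covers $\theta_\ihat$ with probability at least $1-\alpha$ for all $\theta$ and all mean-zero laws satisfying \eqref{eq:tail}. Then $t\in C(x)$ whenever $\max_j|x_j-t|<\rs$.
\end{prop}

If all other candidates trail by $1.5\,\rs$, such a set has length at least $\rs/2$, whereas the default interval has bounded length as $m\to\infty$.

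\section{Optimality at every data vector}\label{sec:opt}

A \emph{rule} is a measurable map $C$ from data to subsets of $\R$. It is \emph{symmetric} if permuting the data does not change it. It has \emph{error level $\beta$ for rank $k$} if it misses the mean of the $k$-th ranked candidate with probability at most $\beta$, for all $\theta$ and all laws that satisfy \eqref{eq:tail} and $\xi\overset{d}{=}-\xi$. The rank is $1$ unless stated otherwise. Requiring validity only for sign-symmetric errors admits more competitors, and so strengthens the comparison.

Call $\bS$ \emph{regular} if it is symmetric in its arguments and $S_K(r)/|K|$ is nonincreasing in $|K|$. Union bounds are regular. So are exact tail functions of exchangeable errors, for which $S_K(r)$ is concave in $|K|$.

\begin{lemma}[Values that no rule can exclude]\label{lem:envelope}
Let $\bS$ be regular and let $C$ be symmetric, with error level $\beta$ for rank $k$. Let $x_i$ be the $k$-th largest entry of $x$, tied with no other entry. If, for some $w>0$,
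\[
\min\big\{1,\ S(w),\ S_{K_i(t,w)}(|x_i-t|)\big\}>2\beta,
\]
where $K_i(t,w)$ is computed from $x$, then $t\in C(x)$.
\end{lemma}

This condition has the same form as \eqref{eq:N}, which gives the following comparison.

\begin{theorem}[Pointwise optimality]\label{thm:pointwise}
Let $\bS$ be regular and let $x$ have a unique maximum. For any schedule used by $\hI$, put $w=h+c_{\lceil(R+c_1)/h\rceil}$. Then $\hI(x)\subseteq C(x)$ for every symmetric interval rule $C$ of error level less than $S(w)/2$.
\end{theorem}

For the graded schedule, $w\lesssim\sqrt{\log((2+R)/\alpha)}$. The loss in level is thus controlled by the reported radius, however large $m$ is.

\paragraph{The price of pointwise optimality.} Some loss is inevitable, since different competitors can be tuned to different data vectors. Let $\kappa^*(m,\alpha)$ be the infimum of the $\kappa\ge1$ with the following property: some interval rule of error level $\alpha$ is contained in every symmetric interval rule of error level $\alpha/\kappa$, at every $x$ with a unique maximum.

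\begin{theorem}[Sharp price]\label{thm:price}
For the normal tail bound and $m\ge1/\alpha$,
\[
\kappa^*(m,\alpha)\asymp\sqrt{\log m\cdot\log\frac{\log m}{\alpha}},
\]
and the default interval attains this order.
\end{theorem}

\paragraph{Comparison at the same level.} We can avoid changing the level if we let the data move slightly. Call a rule \emph{normal-valid} if it covers $\theta_\ihat$ with probability at least $1-\alpha$ for every $\theta$ and every error law whose marginals are exactly $N(0,1)$. The default interval is normal-valid by Theorem~\ref{thm:main}(c).

\begin{prop}\label{prop:same}
Let $\hI$ be the default interval, fix $x$, and let $w$ be as in Theorem~\ref{thm:pointwise} for the graded schedule. Every normal-valid interval rule $C$ satisfies
\[
|\hI(x)|\le\sup_y|C(y)|+2w+2,
\]
where $y$ ranges over the vectors within sup-norm distance $w+4$ of a permutation of $x$.
\end{prop}

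The leading constant is one. For fixed $\alpha$, both the perturbation and the remainder are $O(\sqrt{\log(2+|\hI(x)|)})$, uniformly in $m$.

\section{Extensions}\label{sec:ext}

\subsection{Inference on top \texorpdfstring{$k$}{k} winners and near-winners}

Proposition~\ref{prop:test} covers all candidates at once. We may therefore report $N_i$ for the top $k$, or for any other candidates chosen after seeing the data, with no further correction. These sets inherit the optimality property. Suppose that $\bS$ is regular and $x_i$ is untied. By Lemma~\ref{lem:envelope} with $w=c(t)+h$, each $t\in N_i$ belongs to every symmetric rule for the rank of $x_i$ whose error level is below $S(c(t)+h)/2$. This holds even though the competitor has to cover only that one candidate.

\subsection{Recovering the correction for a few leaders}

A short preliminary interval allows a second step in the style of locally simultaneous inference \cite{lsi}, with a chosen number $n$ in place of $m$. The resulting variant need not lie inside the zoom interval, but it can reach the Bonferroni radius for a small leading group.

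\begin{prop}\label{prop:few}
Assume a union bound. Fix an integer $n\ge2$ and $\eta\in(0,\alpha)$, and let $\hI$ have coverage at least $1-\eta$. Put $q_j=S^{-1}((\alpha-\eta)/j)$ and $\hat k=|\{j:\hD_j<4q_n\}|$. Report $[X_\ihat\pm q_{\hat k}]$ if $R\le q_n$ and $\hat k<n$, and report $\hI$ otherwise. This covers $\theta_\ihat$ with probability at least $1-\alpha$.
\end{prop}

\section{Comparison in the block-signal model}\label{sec:block}

We compare methods in the block-signal model studied in \cite{sb}. Let $b=\sqrt{2\log m}$. There are $k$ leaders with mean $ab$, at uniformly random positions, and all other means are zero. The errors are independent $N(0,1)$, but the methods are told only the marginals. Shi and Barber show that the signal strength $a$ needed for adaptation is $5$ for locally simultaneous inference, $\sqrt{17}$ for the zoom correction, and $1$ for their method, which uses joint normality. Without joint normality the answer is $\sqrt2$.

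\begin{theorem}[Sharp threshold]\label{thm:block}
Fix $k\ge1$, $a>1$, $\alpha\le0.1$ and $\varepsilon>0$. Let $m\to\infty$, and let $\hI$ be the default interval.
\begin{itemize}
\item[(a)] If $a>\sqrt2$, then with probability tending to one $|\hI|\lesssim\sqrt{\log(k/\alpha)}$. Moreover, apply Proposition~\ref{prop:few} to the default interval of level $\eta=\alpha/\log m$, with $n=\lceil e^{\sqrt{\log m}}\rceil$. The resulting radius converges in probability to $S^{-1}(\alpha/k)$.
\item[(b)] If $a<\sqrt2$, let $y_a=(a+\sqrt{2-a^2})/2$. Then $P(|\hI|\le(y_a+\varepsilon)b)\to1$, while every sequence of normal-valid interval rules has
\[
\liminf_{m\to\infty}P\big(|C(X)|\ge(y_a-\varepsilon)b\big)\ge1-2\alpha .
\]
\item[(c)] If $a<4$, then $P(|\hI^\alpha_{\mathrm{zoom}}|\ge(1-\varepsilon)b)\to1$.
\end{itemize}
\end{theorem}

For $\sqrt2<a<4$, the gain over the zoom correction is therefore a factor of order $\sqrt{\log m}$. For $1<a<\sqrt2$, the length of $\hI$ has the best possible leading constant.

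The proof of (b) also shows what happens if one adapts earlier. Suppose that, for some $a\in(1,\sqrt2)$, a symmetric rule stays within a fixed distance of $X_\ihat$ with probability tending to one, as the Cumulative-Gap interval does. Then its coverage tends to zero along a sequence of laws with standard normal marginal errors.

\section{Discussion}

When only a tail bound is known, the multiplicity that matters for a value $t$ is the number of estimates near $t$. Every symmetric method has to correct for these estimates, and after an adjustment of the level no others need to be counted.

Our lower bounds do not apply to methods that assume joint normality, which can be shorter when that assumption holds. We have not optimized constants or run experiments. The default schedules are designed for rates, and the example in Section~\ref{sec:interval} suggests wider layers for moderate $m$. Finding the constant in Theorem~\ref{thm:price}, and the corresponding price for heavy tails, remains open.

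\appendix

\section{Proofs from Section \ref{sec:test}}

\subsection{Proof of Lemma \ref{lem:copy}}

Let $E=\{S_G(M)\le S(c)\}$ and $\pi=P(E)$. Take an independent copy $\xi'$ of $\xi$, with corresponding $E'$ and $M'$. Let $I'\in B$ be the first index attaining $M'$. Since the two copies are exchangeable,
\[
\frac{\pi^2}{2}\le P(E,\,E',\,M'\ge M)\le P(E',\,I'\notin G)+P(E,\,I'\in G,\,M'\ge M).
\]
Given $\xi'$, the event $I'\notin G$ says that a fixed coordinate of $\xi$ has magnitude at least $c$. The first term is therefore at most $\pi S(c)$. Given $\xi$, the event $\{I'\in G,\,M'\ge M\}$ requires $|\xi'_j|\ge M$ for some $j\in G$. This has probability at most $S_G(M)$, which is at most $S(c)$ on $E$. So the second term is also at most $\pi S(c)$, and $\pi\le4S(c)$. \qed

\subsection{Proof of Proposition \ref{prop:test}}

Let $B_\ell=\{j:(\ell-1)h\le\Delta_j<\ell h\}$. For each nonempty layer with $c_\ell<\infty$, define $M_\ell$ and $G_\ell$ as in Lemma~\ref{lem:copy}, with $c=c_\ell$. With probability at least $1-\nu$, we have $|\xi_{i^*}|<c_1$ and $S_{G_\ell}(M_\ell)>S(c_\ell)$ for all these layers.

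Work on this event, and take $i\in B_\ell$ and $t=\theta_i$. Since $X_\ihat+c_1\ge X_{i^*}+c_1>\theta^*$, we have $X_\ihat+c_1-t>\Delta_i\ge(\ell-1)h$. Thus $c(t)$ is defined and $c(t)\ge c_\ell$. If $c(t)=\infty$, then $t\in N_i$. Otherwise, each $j\in G_\ell$ has $|X_j-t|<c_\ell+h$, so $G_\ell\subseteq K:=K_i(t,c(t)+h)$. Hence
\[
S_K(|X_i-t|)\ge S_{G_\ell}(M_\ell)>S(c_\ell)\ge S(c(t)),
\]
and again $t\in N_i$. \qed

\section{Proofs from Section \ref{sec:interval}}

\subsection{Technical lemma}

Let $v(r)=r\vee(\Delta-r)$, let $\rho=\min\{r\ge0:\bS(v(r))\le\alpha\}$, and write $v=v(\rho)$. We have $\bS(v(0))\ge1$ and $\bS(v(r))\to0$. By continuity, $\rho$ exists, $\rho>0$, and $\bS(v)=\alpha$.

For $d\in[0,\rho)$, set $y_j=\min\{d,(\Delta_j-2\rho+d)_+\}$. Checking the three ranges of $\Delta_j$ separated by $2\rho-d$ and $2\rho$ gives
\begin{equation}\label{eq:vy}
v_j+y_j=\rho\vee(\Delta_j-\rho+d).
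\end{equation}
Define the event
\[
E_d=\{\xi_{i^*}>-\rho+d\}\cap\{-(v_j+d-y_j)<\xi_j<v_j+y_j\text{ for all }j\}.
\]
At $j=i^*$, these constraints reduce to $-\rho+d<\xi_{i^*}<\rho$.

\begin{lemma}[A family of covering events]\label{lem:box}
On $E_d$, we have $|\xi_\ihat|<\rho$ and $\theta_\ihat\in Z^\alpha$.
\end{lemma}

\begin{proof}
From $X_\ihat\ge X_{i^*}>\theta^*-\rho+d$ we get $\xi_\ihat>\Delta_\ihat-\rho+d\ge-\rho$. By \eqref{eq:vy}, we also have $\xi_\ihat<\rho\vee(\Delta_\ihat-\rho+d)$. Together these force $|\xi_\ihat|<\rho$.

Let $t=\theta_\ihat$. For every $j$, using \eqref{eq:vy} in the last step,
\[
t-X_j\le\Delta_j-\xi_j<\Delta_j+v_j+d-y_j\le2v_j+\rho .
\]
So the strict inequalities $|X_\ihat-t|<r$ and $(t-X_j-r)/2<v_j(r)$, $j\in[m]$, hold at $r=\rho$. By continuity they also hold at some $r<\rho$. For that $r$, the minimality of $\rho$ gives $\bS(r\vee(t-X-r)/2)\ge\bS(v(r))>\alpha$.
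\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Proof of (a).} Let $t\in Z^\alpha$, with witness $r$. The gaps of $\theta^t$ satisfy $\Delta_j(\theta^t)/2\le(t-X_j)_+/3$. For every real $u$ we have $r\vee(u/3)\le r\vee((u-r)/2)$, as the cases $u\le3r$ and $u>3r$ show. Hence $\bS(r\vee\Delta(\theta^t)/2)>\alpha$, and so $r_\alpha(\theta^t)>r\ge|X_\ihat-t|$. Taking convex hulls proves (a).

\emph{Proof of (b).} By \eqref{eq:tail}, $P(E_0^c)\le\bS(v)=\alpha$. Combine Lemma~\ref{lem:box} with Proposition~\ref{prop:test}.

\emph{Proof of (c).} Let $s=S(\rho)$, so that $\sum_{j\ne i^*}S(v_j)=\alpha-s$. Note that $s$ is not random.

Suppose first that $s\ge\alpha/16$. Every schedule in use has $S(c_1)\le\nu/5<s$, and so $c_1>\rho$. On $E_0$ we have $|\xi_\ihat|<\rho<c_1$. This gives both $\theta_\ihat<X_\ihat+c_1$ and $S(|\xi_\ihat|)>S(c(\theta_\ihat))$, so $\theta_\ihat\in N_\ihat$. Thus $\hI$ covers on all of $E_0$, which has probability at least $1-\alpha$.

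Now suppose that $s<\alpha/16$. Since $4s<1\le S(0)$, there is a $d\in(0,\rho)$ with $S(\rho-d)=4s$. By log-concavity, $S(u+y)\le4^{-y/d}S(u)$ for $u\ge\rho$ and $y\ge0$. By convexity, $4^{-z}+4^{-(1-z)}\le5/4$ for $z\in[0,1]$. The one-sided tail bounds now yield
\begin{align*}
P(E_d^c)&\le\frac{S(\rho)+S(\rho-d)}2+\sum_{j\ne i^*}\frac{S(v_j+y_j)+S(v_j+d-y_j)}2\\
&\le\frac{5s}2+\frac58(\alpha-s)<\frac{95}{128}\alpha<\frac34\alpha .
\end{align*}
By Lemma~\ref{lem:box} and Proposition~\ref{prop:test}, the error probability is at most $3\alpha/4+\nu\le\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:balance}}

Suppose that $t\notin C(x)$ and that $z=x-t\mathbf1$ has $\|z\|_\infty<\rs$. Choose $p\in(0,0.05]$ with $p+\alpha/m\le S(\|z\|_\infty)$ and $p\|z\|_\infty\le0.02$. Then choose $r>\rs$ with $p+mS(r)>\alpha$.

Take $\theta=t\mathbf1$. Let $\xi$ equal $z$ with probability $p$, each $re_j$ with probability $S(r)$, the vector $-4(pz+rS(r)\mathbf1)$ with probability $1/4$, and $0$ otherwise. Then $\E[\xi]=0$. Since $r>S^{-1}(0.05)$, we have $rS(r)<0.1$, so the vector with mass $1/4$ has sup-norm below $1/2$.

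We check the marginal tails. For $0<u\le1/2$, we have $P(|\xi_j|\ge u)\le0.35<S(1/2)$. For $1/2<u\le\|z\|_\infty$, this probability is at most $p+S(r)\le S(\|z\|_\infty)$. For all larger $u$, it is at most $S(r)1\{u\le r\}$. So \eqref{eq:tail} holds. But $C$ misses $t$ when $\xi=z$ and when $\xi=re_j$, with total probability $p+mS(r)>\alpha$. This is a contradiction. \qed

\section{Proofs from Section \ref{sec:opt}}

\subsection{Technical lemmas}

For the normal tail, the Mills ratio bounds $z\le-S'(z)/S(z)\le z+1$ integrate to
\begin{equation}\label{eq:mills}
e^{-(z+1)y-y^2/2}\le\frac{S(z+y)}{S(z)}\le e^{-zy-y^2/2},\qquad z,y\ge0.
\end{equation}
In particular, $S(y)\le e^{-y^2/2}$, and $S^{-1}(\delta)\asymp\sqrt{\log(1/\delta)}$ for $\delta\le1/2$. We write $\phi$ for the standard normal density.

\begin{lemma}[A rule tuned to one configuration]\label{lem:tuned}
Assume a union bound. Fix $u\in\R$ and $r,c>0$, and let $F(x)=\sum_jS(r\vee(u-x_j-c))$. Let $C(x)=(u-r,\infty)$ if $\max_jx_j\ge u$ and $F(x)\le S(c)$, and let $C(x)=\R$ otherwise. Then $C$ is symmetric and has error level $2S(c)$.
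\end{lemma}

\begin{proof}
Symmetry is clear. Let $E$ be the event of noncoverage and $\pi=P(E)$. Take an independent copy $X'=\theta+\xi'$, with winner $J'$ and noncoverage event $E'$. Conditioning on $X'$ gives $P(E',\,|\xi_{J'}|\ge c)\le\pi S(c)$.

On $E'$ we have $\xi'_{J'}\ge u-\theta_{J'}\ge r$. If also $|\xi_{J'}|<c$, then $\xi'_{J'}\ge r\vee(u-X_{J'}-c)$. Given $X$, a union bound shows that this has probability at most $F(X)$, which is at most $S(c)$ on $E$. Hence $\pi^2=P(E,E')\le2\pi S(c)$.
\end{proof}

\begin{lemma}[Completing the marginals]\label{lem:complete}
Let $\mu$ be a measure on $\R^m$ whose one-dimensional marginals all have densities at most $\phi$. Then there is a law $P\ge\mu$ with standard normal marginals.
\end{lemma}

\begin{proof}
Let $q\le1$ be the mass of $\mu$, and let $\mu_j$ be its marginals. If $q=1$, take $P=\mu$. Otherwise, add to $\mu$ the product of the probability measures $(N(0,1)-\mu_j)/(1-q)$, with weight $1-q$.
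\end{proof}

\subsection{Proof of Lemma \ref{lem:envelope}}

Write $K=K_i(t,w)$, $r=|x_i-t|$ and $p=\min\{1,S(w),S_K(r)\}$. Set $\theta_j=t$ on $K$ and $\theta_j=x_j$ off $K$. Obtain $U$ from $x-\theta$ by permuting the coordinates in $K$ uniformly at random. Let $\xi$ equal $U$ or $-U$ with probability $p/2$ each, and $0$ otherwise.

This law is sign-symmetric. It suffices to check \eqref{eq:tail} for $v>0$. The errors outside $K$ vanish. If $v_j<w$ for some $j\in K$, the probability in \eqref{eq:tail} is at most $p\le S(w)\le S(v_j)\le\bS(v)$. Otherwise, only the coordinate that receives $x_i-t$ can reach its threshold. With $K'=\{j\in K:v_j\le r\}$, regularity shows that the probability is
\[
p\frac{|K'|}{|K|}\le S_K(r)\frac{|K'|}{|K|}\le S_{K'}(r)\le\bS(v).
\]

When $\xi=U$, the data are a permutation of $x$, and the candidate of rank $k$ has mean $t$. If $t\notin C(x)$, symmetry makes the error probability at least $p/2>\beta$, a contradiction. \qed

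\subsection{Proof of Theorem \ref{thm:pointwise}}

If $w=\infty$, there is nothing to prove. Otherwise, take $t\in Z^\alpha\cap N_\ihat$. Since $x_\ihat-t\le R$, we have $c(t)+h\le w$. Therefore $S_{K_\ihat(t,w)}(|x_\ihat-t|)>S(c(t))\ge S(w)$. Also $S(w)\le\nu<1$. Lemma~\ref{lem:envelope} gives $t\in C(x)$, and the claim follows because $C(x)$ is convex. \qed

\subsection{Proof of Theorem \ref{thm:price}}

Put $\Lambda=\log m$, $\lambda=\log(\Lambda/\alpha)$ and $\kappa_0=\sqrt{\Lambda\lambda}$. Since $m\ge1/\alpha\ge10$, we have $1\le\lambda\le2\Lambda$ and $1\le\rs\le2\sqrt\Lambda$.

\paragraph{Upper bound.} Sign-symmetric errors satisfying the normal tail bound are balanced, so the default interval has error level $\alpha$. By \eqref{eq:flat},
\[
\alpha/8\le13c^2\rs e^{-c^2/2}\le26\rs e^{-c^2/4},
\]
and so $c\lesssim\sqrt\lambda$. Since $R\le\rs$, Theorem~\ref{thm:pointwise} applies to the flat schedule with $w=c+1/c$. By \eqref{eq:mills} and \eqref{eq:flat},
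\[
S(w)\ge e^{-3}S(c)\gtrsim\frac{\alpha}{c(\rs+c)}\gtrsim\frac\alpha{\kappa_0}.
\]

\paragraph{Lower bound.} Let $\epsilon\in(0,1)$ be a small universal constant. If $\kappa_0<\epsilon^{-2}$, the bound $\kappa^*\ge1$ suffices. Otherwise set $\kappa=\epsilon\kappa_0$, so that $\kappa\ge\sqrt{\kappa_0}\ge\Lambda^{1/4}\ge1$. We show that $\kappa$ does not have the defining property. Smaller values then fail too, since they admit more competitors.

\emph{Parameters.} Let
\[
c=S^{-1}\Big(\frac{\alpha}{2\kappa}\Big),\qquad p=\frac{S(c)}3=\frac{\alpha}{6\kappa},\qquad L=\lfloor12\kappa\rfloor+1 .
\]
Then $2\alpha<Lp<1$. Since $\log(2\kappa/\alpha)\ge\lambda/4$, we have $c\,S^{-1}(m^{-1/2})\gtrsim\kappa_0$, with a constant not depending on $\epsilon$. Also $L+1\le14\epsilon\kappa_0\le20\epsilon\Lambda$. We can therefore fix $\epsilon$ so that
\begin{equation}\label{eq:fit}
2^{L+1}\le\sqrt m\qquad\text{and}\qquad2L/c\le S^{-1}(m^{-1/2}).
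\end{equation}

\emph{Means.} Form disjoint groups $\ell=1,\dots,L$ of sizes $n_\ell=2^\ell\lfloor\sqrt m\rfloor$. They fit by \eqref{eq:fit}. Set $r_\ell=S^{-1}(p/n_\ell)$ and $u_\ell=-2\ell/c$, and give group $\ell$ the mean $u_\ell-r_\ell$. We have $r_\ell\ge c$ and $r_\ell\ge S^{-1}(m^{-1/2})\ge2L/c$, so all these means are below $u_L$. The remaining candidates have zero error and a common mean below $u_L$, chosen later.

\emph{Errors.} In scenario $\ell$, one uniformly chosen member of group $\ell$ has error $r_\ell$. Each member of group $\ell+g$, for $g\ge1$, has error $-(c-g/c)_+$, and all other errors are zero. Choose each scenario with probability $p$, and multiply the errors by an independent fair sign. With the remaining probability, set $\xi=0$.

Let $j$ belong to group $\ell$. For $z>c$, we have $P(|\xi_j|\ge z)=S(r_\ell)1\{z\le r_\ell\}\le S(z)$. For $0<z\le c$, at most $c(c-z)$ integers $g\ge1$ satisfy $c-g/c\ge z$. Hence
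\[
P(|\xi_j|\ge z)\le p\big(1+c(c-z)\big)\le S(c)-S'(c)(c-z)\le S(z),
\]
by the Mills bound and the convexity of $S$ on $[0,\infty)$. So \eqref{eq:tail} holds.

\emph{Noncoverage.} Consider scenario $\ell$ with a positive sign. The chosen member is the unique winner, with value $u_\ell$ and mean $u_\ell-r_\ell$. Take the rule of Lemma~\ref{lem:tuned} with parameters $(u_\ell,r_\ell,c)$, which has error level $\alpha/\kappa$. Groups $1,\dots,\ell$ contribute at most $2n_\ell S(r_\ell)=2p$ to its statistic $F$. A member of group $\ell+g$ has
\[
u_\ell-X_j-c=2g/c+r_{\ell+g}+(c-g/c)_+-c\ge r_{\ell+g}+g/c .
\]
By \eqref{eq:mills} and $r_{\ell+g}\ge c$, that group contributes at most $pe^{-g}$. These terms sum to less than $0.6p$. Choose the mean of the remaining candidates so low that they contribute at most $0.4p$ in every scenario. Then $F(X)\le3p=S(c)$, and the rule excludes the winner's mean.

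A rule contained in all $L$ of these competitors therefore errs with probability at least $Lp/2>\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:same}}

We have $|\hI(x)|\le R+c_1\le R+w-1$, so we may assume that $R>w+3$. Take $t=x_\ihat-r\in Z^\alpha\cap N_\ihat$ with $r>w+3$. Put $K=K_\ihat(t,w)$, $n=|K|$ and $r'=r-w-1>2$. As in the proof of Theorem~\ref{thm:pointwise}, $nS(r)>S(w)$. By \eqref{eq:mills}, this implies $n\ge e^{(r'+1)^2/2}$.

Set $\theta_j=t$ on $K$ and $\theta_j=x_j-w-3$ off $K$. Let $U$ have independent standard normal coordinates conditioned on $(-1,1)$, and let $q=1-S(1)>2/3$. Let $I$ be uniform on $K$, independent of $U$, and put $Y=\theta+r'e_I+U$. Then $Y_I>x_\ihat-w-2$, while all other coordinates lie below this value. So $I$ is the winner of $Y$. After swapping coordinates $I$ and $\ihat$, the vector $Y$ is within $w+4$ of $x$.

Consider $q$ times the law of $Y-\theta$. Its marginal densities are at most $\phi$ on $(-1,1)$. On the disjoint interval $(r'-1,r'+1)$ they are at most $\phi(0)/n\le\phi(r'+1)$, and elsewhere they vanish. Lemma~\ref{lem:complete} and validity at $\theta$ give $P(t\notin C(Y))\le\alpha/q$. Applying the same lemma to $q$ times the law of $U$, with mean vector $\theta+r'e_i$, gives $P(t+r'\notin C(Y)\mid I=i)\le\alpha/q$.

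Since $2\alpha/q<1$, some realization $y$ has both $t$ and $t+r'$ in $C(y)$. Letting $r$ approach $R$ gives $\sup_y|C(y)|\ge R-w-1$, which proves the claim. \qed

\section{Proofs from Section \ref{sec:ext}}

\subsection{Proof of Proposition \ref{prop:few}}

Let $B=\{j:\Delta_j<2q_n\}$. Fix $B'\subseteq B$ with $i^*\in B'$ and $|B'|=\min\{|B|,n\}$. With probability at least $1-\alpha$, we have $\theta_\ihat\in\hI$ and $|\xi_j|<q_{|B'|}\le q_n$ for all $j\in B'$.

Suppose in addition that $R\le q_n$ and $\hat k<n$. Then $\xi_\ihat\le q_n$, so $\Delta_\ihat\le\xi_\ihat-\xi_{i^*}<2q_n$ and $\ihat\in B$. Each $j\in B'$ has $\hD_j\le\xi_\ihat+\Delta_j-\xi_j<4q_n$. Thus $|B'|\le\hat k<n$, which forces $B'=B$. It follows that $|\xi_\ihat|<q_{|B'|}\le q_{\hat k}$. \qed

\section{Proofs from Section \ref{sec:block}}

\subsection{Proof of Theorem \ref{thm:block}}

Call the non-leaders \emph{followers}, and let $Q(y)=y^2+(a-y)^2$. The largest follower is $b+o_P(b)$. Since $a>1$, the winner is a leader with probability tending to one, and $X_\ihat=ab+O_P(1)$.

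\paragraph{Upper bounds in (a) and (b).} Fix $\delta>0$. For $z\ge0$, the expected number of followers above $zb$ is at most $m^{1-z^2}$. Apply Markov's inequality on a finite grid whose consecutive squares differ by at most $\delta/2$. With probability tending to one, the number of followers above $zb$ is then at most $m^{1-z^2+\delta}$ for all $z\in[0,a+1]$.

Let $t=X_\ihat-r\in Z^\alpha\cap N_\ihat$, with $r=yb\ge0$. Then $y\le\rs/b=1+o(1)$. Uniformly over such $t$, the graded schedule has $c(t)=o(b)$ and $S(c(t))=m^{-o(1)}$. So, with probability tending to one, every such $t$ has at most $k+m^{1-(a-y)^2+2\delta}$ neighbors. Since $S(r)\le m^{-y^2}$, acceptance of $t$ implies
\[
kS(r)+m^{1-Q(y)+2\delta}>S(c(t)).
\]
If $Q(y)\ge1+3\delta$, the second term is at most $S(c(t))/2$ for large $m$. In that case
\[
2ke^{-r^2/2}>S(c(t))\ge\frac{\alpha}{36(r+c_1+2)^2},
\]
which forces $r\lesssim\sqrt{\log(k/\alpha)}$. The upper radius is at most $c_1\lesssim\sqrt{\log(1/\alpha)}$.

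If $a>\sqrt2$, then $Q\ge a^2/2>1$ everywhere, and a small $\delta$ gives the first claim of (a). If $a<\sqrt2$, then $y_a$ is the larger root of $Q(y)=1$. For small $\delta$ we have $Q(y)\ge1+3\delta$ whenever $y\ge y_a+\varepsilon/2$, which gives the first claim of (b).

The argument is unchanged at level $\eta=\alpha/\log m$. For $a>\sqrt2$ it gives $R=O_P(\sqrt{\log\log m})$. Since $q_n$ is of order $(\log m)^{1/4}$, we have $R\le q_n$ and $\hat k=k<n$ with probability tending to one. This completes (a).

\paragraph{Lower bound in (b).} Fix $y\in(a/2,y_a)$, so that $Q(y)<1$, and choose $\gamma$ with $y^2<\gamma<1-(a-y)^2$. Put
\[
t=(a-y)b,\qquad n=\lceil m^\gamma\rceil,\qquad p=\frac{2n}{m-k}.
\]
Let $\psi$ be the standard normal density conditioned on $[-\sqrt b,\sqrt b]$. On the support of $\psi(\cdot-t)$ we have $\phi\ge m^{-(a-y)^2-o(1)}$. Hence $p\psi(\cdot-t)\le\phi$ for large $m$.

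Mark each follower independently with probability $p\psi(X_j-t)/\phi(X_j)$. The number of marks is binomial with mean $2n$. Given the marks, the marked values have density $\psi(\cdot-t)$. Let $E$ be the event that there are at least $n$ marks, the winner is a leader, and all leaders lie within $\sqrt b$ of $ab$. Then $P(E)\to1$.

On $E$, rearrange $X$ into a vector $Y$ with two blocks. The first block holds the $k$ leaders and the first $n$ marked followers, and the second holds the other followers. Order each block uniformly at random. Off $E$, put $Y=X$. Let $\theta'$ equal $t$ on the first block and $0$ on the second, and consider the measure $\mu=P(E,\,Y-\theta'\in\cdot\,)$. In the first block, its marginal densities are at most
\[
\psi(z)+\frac kn\,\phi(z-yb)\,1\{|z-yb|\le\sqrt b\}\le(1+o(1))\phi(z)
\]
uniformly in $z$, because $\phi(z)\ge m^{-y^2-o(1)}$ on the indicated window and $\gamma>y^2$. In the second block they are at most $\frac{m-k}{m-k-n}\phi=(1+o(1))\phi$.

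By Lemma~\ref{lem:complete}, some law with standard normal marginals dominates $(1-o(1))\mu$. On $E$, the winner of $Y$ lies in the first block, where $\theta'$ equals $t$. Validity at $\theta'$ gives $P(t\notin C(Y))\le\alpha+o(1)$. The same bound holds after applying any fixed permutation to both $Y$ and $\theta'$. A uniformly random permutation of $Y$ has the law of $X$, since $X$ is exchangeable. Therefore
\[
P(t\notin C(X))\le\alpha+o(1).
\]
Validity in the block-signal model itself gives $P(ab\notin C(X))\le\alpha+o(1)$. So $|C(X)|\ge yb$ with probability at least $1-2\alpha-o(1)$. Taking $y>y_a-\varepsilon$ proves (b).

If instead a symmetric rule excludes $t$ with probability tending to one, then its coverage at $\theta'$, under the error law just constructed, tends to zero. This proves the remark following the theorem.

\paragraph{Proof of (c).} Let $r=S^{-1}(3\alpha/m)=(1+o(1))b$ and $t=X_\ihat-r$. Since $a<4$, with probability tending to one at least $m/2$ candidates have $\hD_j\le4r$, and hence $\Delta_j(\theta^t)/2\le r$. Then $\bS(r\vee\Delta(\theta^t)/2)\ge mS(r)/2>\alpha$, so $r_\alpha(\theta^t)>r$. The zoom interval therefore contains both $t$ and $X_\ihat$. \qed

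\end{document}
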